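# Contiguity and the Threshold for Consistent Learning of General Sparse Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a stochastic block model means estimating its community proportions and connectivity matrix from one observed graph. For bounded expected degree, the known sharp impossibility results compare the model with an Erdős–Rényi graph, and so apply only when no community structure can be recovered. We remove this restriction. For every block model with positive connectivities and distinct rows, we show that consistent learning has the same threshold as finding a labeling with a nonsingular confusion matrix. Above the threshold, an estimator based on star counts is consistent. Our main result is the converse. Below the threshold, the model lies on a segment of models that are mutually contiguous along a subsequence of graph sizes, even when degrees are unequal or some communities are easy to recover. Apart from the critical density, this answers the information-theoretic part of a question of Abbe for these models.

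## 1 Introduction

The stochastic block model is the basic probabilistic model of a network with communities. Each of $n$ vertices receives a hidden label from a distribution $\pi$ on $[k]$. Two vertices with labels $a,b$ are then joined with probability $Q_{ab}/n$. When $Q$ is fixed, the expected degrees are bounded, and every clustering misclassifies a constant fraction of the vertices. Hence $(\pi,Q)$ cannot simply be read off from a clustering.

The open problems in the survey of Abbe (2018) ask when the parameters of this general sparse model can be learned, efficiently or information-theoretically. For two symmetric communities the answer is the Kesten–Stigum threshold (Mossel, Neeman and Sly, 2015). In general, a model may have a coarse structure that is visible in the graph and a finer structure that is not. The graph is then far from Erdős–Rényi, and it is unclear how much it reveals about the parameters of the finer structure. We show that it reveals only a bounded amount.

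### 1.1 Summary of Results

Write $\theta=(\pi,Q)$, and say that the graph has *density* $t$ when $Q$ is replaced by $tQ$. Let $\sigma$ denote the true labels. The *confusion matrix* of a labeling $\hat\sigma$ with values in $[L]$ is
$$M(\hat\sigma)_{ab}=\tfrac1n\,|\{v:\sigma_v=a,\ \hat\sigma_v=b\}|.$$
A *rule* computes a labeling from the graph. It may be randomized and may know $\theta$. Taking $L=k$, define
$$t_*(\theta)=\inf\Big\{t>0:\ \liminf_{n\to\infty}\ \sup_{\text{rules}}\ \mathbb E_t|\det M(\hat\sigma)|>0\Big\}.\tag{1}$$
The condition is monotone in $t$, since edges can be discarded at random. For $k=2$ it is weak recovery. For larger $k$ it asks that every contrast between communities be weakly recovered.

**Theorem 1.1 (Main Result).** *Fix $k\ge2$. Consider the models in which $\pi$ and $Q$ have positive entries and $Q$ has distinct rows, identified up to relabeling.*

1. *A single estimator is consistent at every $\theta$ with $t_*(\theta)<1$. The graph law of such a $\theta$ is asymptotically singular to that of every other model.*
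2. *If $t_*(\theta)>1$, there are a nonzero $f\in\mathbb R^k$, constants $s_0,C>0$ and an infinite set $\mathcal N$ of sizes with the following property. Put $Q_s=Q+sff^\top$. For all $|s|,|s'|\le s_0$, the graph laws of $(\pi,Q_s)$ and $(\pi,Q_{s'})$ are mutually contiguous along $\mathcal N$, and their total variation distance along $\mathcal N$ is at most $C|s-s'|+o(1)$.*

*In the second case, no estimator is consistent both at $\theta$ and at a different model on this segment.*

**Bounded information below the threshold:** Part 2 excludes every rate of convergence, however slow. It does so even if the learner knows $\pi$ and knows $Q$ up to one scalar.

**Scope:** We make no claim when $t_*=1$. The subsequence in part 2 comes from the lower limit in (1). The estimator in part 1 is not efficient, and we do not address the computational part of Abbe's question.

### 1.2 Overview of Techniques

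**Star counts on held-out edges:** Given the labels, held-out edges are independent of any labeling computed from the other edges. The stars they form identify both the model and the confusion matrix of that labeling. They also let us select a good labeling from a list of size $e^{o(n)}$.

**Visible and hidden directions:** Because of this selection step, we can study all confusion matrices that some rule reaches with probability $e^{-o(n)}$. Below the threshold, their columns span a proper subspace. We perturb $Q$ in its orthogonal complement.

**From small correlations to summable correlations:** By construction, posterior correlations in the hidden directions are $o(1)$. Our contiguity argument needs their mean square to be $O(1/n)$. We obtain this from a contraction on a tree of bounded depth. The contraction factor depends on the posterior of the visible structure, for which we have no formula. We bound it by a doubling inequality for correlations along paths.

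### 1.3 Related Work

**Method of moments:** Bickel, Chen and Levina (2011) estimate block models from tree counts when local statistics separate the communities. Anandkumar, Ge, Hsu and Kakade (2013) count 3-stars across a vertex partition, using the conditional independence of the edges at the center. Proposition 2.1 uses the same factorization.

**Learning with bounded degree:** Abbe and Sandon (2015) learn general models when the degrees diverge. For bounded and equal expected degrees, Abbe, Li and Sly (2020) learn the part of the model spanned by eigenvalues above the Kesten–Stigum bound, assuming that these are simple. They count weighted stars on held-out edges, and our estimator follows that design.

**Lower bounds:** Contiguity to an Erdős–Rényi graph was proved in various regimes by Mossel, Neeman and Sly (2015), Banks et al. (2016) and Coja-Oghlan, Efthymiou et al. (2018). The closest result is that of Mossel, Sly and Sohn (2024). They prove such contiguity, and the failure of consistent estimation, below the weak recovery threshold. Section 4.4 compares it with ours.

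**Proof techniques:** Decorrelation by revealing labels, known as pinning, is from Montanari (2008) and Coja-Oghlan, Krzakala et al. (2018). El Alaoui, Krzakala and Jordan (2020) improve a crude overlap bound to order $1/n$ by a cavity argument in the spiked Wigner model. Our contraction resembles the finite-size criterion of Simon (1980). Lemma C.1 is a form of the stability of Bayes-optimal fixed points described by Zdeborová and Krzakala (2016). Our use of reverse hypercontractivity follows Liu, van Handel and Verdú (2020).

## 2 Block Models and Graph Moments

### 2.1 Sparse Block Models

We assume the following throughout.

**[A1] Positivity:** All entries of $\pi$ and $Q$ are positive.

**[A2] No repeated communities:** The rows of $Q$ are distinct.

**Notation:** We write w.h.p. for probability $1-o(1)$. Brackets $\langle\cdot\rangle$ denote posterior expectation. Constants $c,C$ may depend on $\theta$ and on fixed densities. Dependence on a depth $R$ is always shown, as in $C_R$. The operator $(Tg)(a)=\sum_bQ_{ab}\pi_bg(b)$ is self-adjoint on $L^2(\pi)$. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and it is at most $\mathrm{KL}(P\|P')$.

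**Poisson edges:** From now on, each pair $\{v,w\}$ carries $\mathrm{Poi}(tQ_{\sigma_v\sigma_w}/n)$ edges. This does not affect Theorem 1.1, for two reasons.

* Collapsing multiple edges gives the original model up to $o(1)$ in total variation.
* Conversely, give each edge of the original model a $\mathrm{Poi}(1/n)$ multiplicity conditioned to be positive. Given $\sigma$, the $\chi^2$ divergence from the Poisson model is $O(n^{-2})$ per pair in both directions. The joint laws of labels and graph are therefore mutually contiguous.

Splitting Poisson edges at random yields graphs that are independent given $\sigma$. Also, if $P,P'$ are product Poisson laws with rates $\lambda_e,\lambda'_e$, then Cauchy–Schwarz gives, for every event $A$,
$$P'(A)^2\le P(A)\exp\Big(\sum_e(\lambda'_e-\lambda_e)^2/\lambda_e\Big).\tag{2}$$

### 2.2 Star Statistics

Fix $\sigma$ and a labeling $\hat\sigma$ with confusion matrix $M$, and draw a fresh graph of density $\delta$. For $\alpha\in\mathbb N^L$, let $\hat p(a,b,\alpha)$ be the fraction of vertices with $\sigma_v=a$, $\hat\sigma_v=b$, and exactly $\alpha_i$ edges to vertices of estimated label $i$, for each $i$. Define
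$$p_{M,\rho}(a,b,\alpha)=M_{ab}\prod_{i=1}^Le^{-\delta\rho_{ai}}\frac{(\delta\rho_{ai})^{\alpha_i}}{\alpha_i!}.$$
We omit the argument $a$ to denote the sum over $a$. The statistic $\hat p(b,\alpha)$ is observable, and its factorial moments are star counts.

**Proposition 2.1 (Star statistics).** *For fixed $L,\delta,\eta>0$ there is $c>0$ such that, for large $n$ and all $\sigma,\hat\sigma$, we have $\|\hat p-p_{M,QM}\|_1\le\eta$ with probability at least $1-e^{-cn}$.*

*Proof:* The edge counts at $v$ are independent Poisson variables with means $\delta(QM)_{\sigma_vi}+O(1/n)$. This gives the mean of each entry of $\hat p$. One edge changes an entry by at most $2/n$. The number of edges is Poisson with mean $O(n)$, and given this number the edges are independent. Poisson tails and McDiarmid's inequality therefore give exponential concentration of each entry. Apply this to finitely many $\alpha$ that carry all but $\eta/10$ of the mass. ∎

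## 3 Algorithm for Learning Block Models

The *score* of a pair of $k\times k$ matrices is
$$S(M,\rho)=|\det M|\prod_{a<a'}\min\{1,\|\rho_a-\rho_{a'}\|\},$$
where $\rho_a$ is row $a$ of $\rho$.

**Procedure 1 (SelectAndFit).** The input is a list of labelings with values in $[k]$ and a fresh graph of density $\delta$.

1. For each labeling, minimize $\sum_{b,\alpha}|\hat p(b,\alpha)-p_{\hat M,\hat\rho}(b,\alpha)|$ to within $1/n$. The minimum is over nonnegative $\hat M,\hat\rho$ such that the entries of $\hat M$ sum to one.
2. Return the labeling with the largest score $S(\hat M,\hat\rho)$. If this score is positive, also return $\hat\pi=\hat M\mathbf 1$ and $\hat Q=\hat\rho\hat M^{-1}$.

**Lemma 3.1 (Guarantees for selection).** *Fix $\delta,c>0$, and let the list have size $e^{o(n)}$.*

1. *W.h.p., either the returned score is less than $c$, or $(\hat\pi,\hat Q)$ is within $o(1)$ of a relabeling of $\theta$.*
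2. *Suppose the list w.h.p. contains a labeling with $|\det M|\ge c$. Then w.h.p. the returned score and the returned labeling's $|\det M|$ are at least some $c'=c'(c,\theta)>0$.*

*Proof:* By Proposition 2.1 and a union bound, w.h.p. every fitted law of $(b,\alpha)$ is within $o(1)$ of the true one. On this event, take any sequence of labelings in the lists. Pass to a subsequence on which their confusion matrices converge to some $M$ with $M\mathbf1=\pi$, and put $\rho=QM$.

The fitted mixing measures $\sum_{a,b}\hat M_{ab}\delta_{(b,\hat\rho_a)}$ are tight, because the fitted Poisson mixtures are. The generating function of a Poisson mixture is the Laplace transform of its mixing measure. Hence the fitted measures converge weakly to $\sum_{a,b}M_{ab}\delta_{(b,\rho_a)}$.

If the rows of $\rho$ are distinct, then $(\hat M,\hat\rho)\to(M,\rho)$ up to a common row permutation. Otherwise, two fitted rows merge or a row of $\hat M$ vanishes in the limit, so the fitted score tends to $0=S(M,\rho)$. Thus fitted and true scores differ by $o(1)$ uniformly over the list.

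Part 1 follows from $Q=\rho M^{-1}$. For part 2, we have $\|M\|\le1$, so $|\det M|\ge c$ implies $\|\rho_a-\rho_{a'}\|\ge c\|Q_a-Q_{a'}\|$. Now use A2. ∎

**Algorithm 1 (LearnBlockModel).** For $j=2,\dots,n$, do the following.

1. Split the edges into graphs of densities $1-1/j$ and $1/j$.
2. Form a list from the first graph. For each model with entries in $n^{-2}\mathbb Z\cap(0,n]$ and each $i\le n$, include a labeling that maximizes the posterior probability of $|\det M|\ge1/i$ under that model.
3. Run Procedure 1 with the second graph. If the score is at least $1/j$, output its estimate and stop.

If the loop never stops, output an arbitrary model. Appendix A.2 proves that this algorithm gives part 1 of Theorem 1.1.

## 4 Analysis Below the Threshold

### 4.1 Visible and Hidden Directions

Fix an infinite set $\mathcal N$ of sizes, and take limits along it. A $k\times L$ matrix $M$ is *attainable* at density $t$ if some rule achieves $M(\hat\sigma)=M+o(1)$ with probability $e^{-o(n)}$. Let $\mathcal V_t$ be the span of the functions $a\mapsto M_{ab}/\pi_a$, over all columns $b$ of all attainable matrices.

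**Proposition 4.1 (Hidden subspace).** *Suppose $t_*>1$. We can choose $\mathcal N$, a density $t_\circ>1$ and a partition of $[k]$ into classes such that*
$$T\mathcal V\subseteq\mathcal A\subseteq\mathcal V\ne\mathbb R^k.$$
*Here $\mathcal V=\mathcal V_{t_\circ}$, and $\mathcal A$ is the space of functions that are constant on classes.*

Put $\mathcal H=\mathcal V^\perp$ in $L^2(\pi)$. Fix an orthonormal basis $\mathcal F$ of $\mathcal H$, and take the vector $f$ of Theorem 1.1 from $\mathcal F$.

Both $\mathcal A$ and $\mathcal H$ are $T$-invariant, and the range of $T$ lies in $\mathcal A\oplus\mathcal H$. Consequently
$$Q_s=\bar Q+\Delta_s,\tag{3}$$
where $\bar Q$ is the $\pi$-average of $Q$ over each pair of classes, and $\Delta_s$ is symmetric with rows in $\mathcal H$. Replacing $Q$ by $Q_s$ does not change $T$ on $\mathcal V$. We keep $|s|$ small enough that all entries of $Q_s$ lie in a fixed interval $[q_-,q_+]$ with $q_->0$.

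### 4.2 Bounds on Correlation and Divergence

The proofs use an enlarged model $\mathcal M(t,s,u,h)$. It has $N\sim\mathrm{Poi}(n)$ vertices and edge rates $tQ_s/n$. Each vertex independently receives $\mathrm{Poi}(u)$ *class pins*, which reveal its class, and $\mathrm{Poi}(h)$ *label pins*, which reveal its label. The observation $\mathcal O$ consists of the graph and the pins. Fix $t_1\in(1,t_\circ)$.

**Theorem 4.2 (Summable hidden correlations).** *There are $\varepsilon,C>0$ such that the following holds for large $n\in\mathcal N$, all $t\in[1,t_1]$ and all $|s|\le\varepsilon$. In $\mathcal M(t,s,u,0)$ with $u$ uniform on $[0,\varepsilon]$,*
$$\frac1n\,\mathbb E\sum_{v\ne w}\langle f(\sigma_v)f(\sigma_w)\rangle^2\le C.$$

**Theorem 4.3 (Bounded divergence).** *Let $P_{n,s}$ be the law of the $n$-vertex graph with edge rates $Q_s/n$. For large $n\in\mathcal N$ and $|s|,|s'|\le\varepsilon$,*
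$$\mathrm{KL}(P_{n,s}\|P_{n,s'})\le C(s-s')^2.$$

Bounded divergence in both directions implies mutual contiguity. Together with Pinsker's inequality, Theorem 4.3 therefore gives part 2 of Theorem 1.1.

### 4.3 Proof Outline

**Step 1: A crude bound.** Except with exponentially small probability, the posterior marginals resemble those of an attainable confusion matrix. See Appendix A.

**Step 2: Reduction to a tree.** We replace the neighborhood of a vertex by a tree with independent boundary data. The error is $O(1/n)$ plus a small multiple of the quantity to be bounded. See Appendix B.

**Step 3: Contraction.** At density $t_\circ$, the squared correlations at distance $R$ have a sum bounded independently of $R$. Thinning to density $t$ multiplies the bound for hidden directions by $(t/t_\circ)^R$. See Appendix C.

**Step 4: Divergence.** We change $s$ while lowering the density. The loss of edges offsets the growth of the divergence, up to the quantity in Theorem 4.2. See Appendix D.

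### 4.4 Comparison with Previous Results

Contiguity to an Erdős–Rényi graph corresponds to a partition with one class in Proposition 4.1. The null model then has independent edges, which makes second moments of the likelihood ratio computable. With several classes, both models under comparison have recoverable latent structure.

Revealing the classes restores independence, but gives away too much information. For example, take uniform labels $(x,y)\in\{\pm1\}^2$ and $Q=d+Axx'+Byy'$, with $A^2>d$ and $|A|+|B|<d$. Weak recovery is possible, so the impossibility theorem of Mossel, Sly and Sohn does not apply. Revealing $x$ raises the Kesten–Stigum quantity for $y$ from $B^2/d$ to $B^2d/(d^2-A^2)$. Our proof reveals classes only at an arbitrarily small rate, and so reaches the true threshold.

## 5 Conclusion

A sparse block model satisfying A1–A2 becomes consistently learnable at the same density at which all its communities become weakly recoverable. Below that density, some parameter has bounded information along a subsequence. We leave open the critical case and matrices with zero entries. We also do not know whether contiguity always extends from our short segment to the quotient model $(\pi,\bar Q)$.

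## Appendix A Attainable Confusion Matrices

Given finitely many densities, we always pass to a subsequence $\mathcal N$ on which
$$n^{-1}\log\sup_{\text{rules}}\mathbb P_t(M(\hat\sigma)\in B)$$
converges in $[-\infty,0]$ for each of these densities, every $L$ and every rational open ball $B$. A matrix is then attainable exactly when the limit is zero for all such balls containing it. By compactness, the following principle holds.

**(P)** If, along a subsequence of $\mathcal N$, a rule brings $M(\hat\sigma)$ within $o(1)$ of a closed set with probability $e^{-o(n)}$, then that set contains an attainable matrix.

### A.1 Transfer and Lists

Call $\sigma$ *typical* if its label counts are within $n^{2/3}$ of $n\pi$.

**Lemma A.1 (Transfer).** *Consider models with $n$ or $\mathrm{Poi}(n)$ vertices, pin rates tending to zero, and edge rates $t_nQ^{(n)}/n$, where $Q^{(n)}\to Q$ and $c\le t_n\le t$. Suppose a rule brings $M(\hat\sigma)$ within $o(1)$ of a given set with probability $e^{-o(n)}$. Then some rule does so without pins at edge rates $tQ/n$, conditionally on $\sigma$ and uniformly over typical $\sigma$.*

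*Proof:* We may let the rule begin by permuting the vertices at random. Its success probability given $\sigma$ then depends only on the label counts.

For each fixed $\gamma>0$, having $\gamma n$ pins, or a deviation of $\gamma n$ in the label counts, has exponentially small probability. We may therefore restrict to $o(n)$ pins and condition on some counts $n\pi+o(n)$. Simulating the pin locations and guessing their values costs a factor $e^{-o(n)}$.

Now take a typical $\sigma$ and thin its graph to density $t_n$. Delete or add $o(n)$ vertices to reach the size on which we conditioned, using rate $1/n$ on new pairs. Some vector with the conditioned counts agrees with $\sigma$ in all but $o(n)$ places. The corresponding edge rates satisfy $\sum_e(\lambda'_e-\lambda_e)^2/\lambda_e=o(n)$, and the confusion matrices differ by $o(1)$. Apply (2). ∎

**Lemma A.2 (Lists).** *Let $M$ be attainable at density $t$. From a graph of density $t$ on $n$ or $\mathrm{Poi}(n)$ vertices, one can generate a random list of $e^{o(n)}$ labelings that w.h.p. contains one with confusion matrix $M+o(1)$.*

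*Proof:* Take the rule of Lemma A.1 and fix a typical $\sigma$. Let $\phi(G)\in[0,1]$ be its success probability on the graph $G$. Then $\mathbb E\phi\ge e^{-\delta^2n}$ for some $\delta=\delta_n\to0$ that does not depend on $\sigma$.

Let $K$ resample each pair with probability $\delta$ from its law given $\sigma$. By Fact E.1,
$$\mathbb E\log K\phi\ge\delta^{-1}\log\mathbb E\phi^\delta\ge-\delta n.$$
Since $\log K\phi\le0$, Markov's inequality gives $K\phi\ge e^{-\sqrt\delta\,n}$ with probability at least $1-\sqrt\delta$.

Let $K'$ resample from $\mathrm{Poi}(1/n)$ instead, which does not require $\sigma$. The likelihood ratio of $K$ to $K'$ has second moment $e^{O(\delta n)}$. Hence w.h.p. $K'\phi\ge e^{-2\sqrt\delta\,n-O(\delta n)}=:p_n$. Apply the rule to $\lceil n/p_n\rceil$ independent draws from $K'$. ∎

**Lemma A.3 (Joins).** *Any finitely many matrices attainable at density $t$ are marginals of one attainable matrix. For each $L$, the attainable $k\times L$ matrices form a compact convex set.*

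*Proof:* Choose a uniform member of each list from Lemma A.2, and label each vertex by the tuple of its labels. All choices are good with probability $e^{-o(n)}$, so (P) gives the first claim. Selecting a coordinate of the tuple independently at each vertex gives convexity. Closedness follows from the description by rational balls. ∎

### A.2 Proof of Theorem 1.1, Part 1

Choose $t_*<t<t'<1$. For some $c>0$ and all large $n$, a rule at density $t$ achieves $|\det M|\ge c$ with probability at least $c$. By (P), every subsequence has a further subsequence along which a matrix with $|\det M|\ge c$ is attainable.

Apply Lemmas A.2 and 3.1, using fresh edges of density $t'-t$. This gives rules at density $t'$ with $|\det M|\ge c'$ w.h.p. The constant $c'$ does not depend on the subsequence, so such rules exist along the whole sequence.

Fix $j$ with $1-1/j\ge t'$. The grid in Algorithm 1 contains a model whose joint law is within $o(1)$ of the truth in total variation. Its list therefore w.h.p. contains a labeling with $|\det M|\ge c'/2$. By Lemma 3.1, the score is w.h.p. at least a constant independent of $j$.

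Thus the algorithm w.h.p. stops by some fixed $j_0$. Part 1 of Lemma 3.1, applied to each $j\le j_0$, gives consistency. It also shows that under any other model, the probability of stopping by $j_0$ with an output close to $\theta$ tends to zero. This proves singularity. ∎

### A.3 Proof of Proposition 4.1

Choose $1<r_0<\dots<r_k<r<t_*$. Choose $\mathcal N$ so that $\sup\mathbb E_r|\det M|\to0$, and refine it as above. The spaces $\mathcal V_{r_i}$ increase and contain the constants. Hence $\mathcal V_{r_i}=\mathcal V_{r_{i+1}}=:\mathcal V$ for some $i$. Put $t_\circ=r_i$ and $\delta=r_{i+1}-r_i$.

By Lemma A.3, the normalized columns of a single attainable $M$ span $\mathcal V$. The columns of $\rho=QM$ then span $T\mathcal V$. Put $a,a'$ in the same class when $\rho_a=\rho_{a'}$. This gives $T\mathcal V\subseteq\mathcal A$.

Use fresh edges of density $\delta$ to label each vertex by its count vector $\alpha$, merging all but finitely many values. By Proposition 2.1, each function
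$$a\mapsto e^{-\delta\sum_j\rho_{aj}}\prod_j\rho_{aj}^{\alpha_j}$$
lies in $\mathcal V_{r_{i+1}}$. These functions span $\mathcal A$, by polynomial interpolation. So $\mathcal A\subseteq\mathcal V$.

Finally, suppose $\mathcal V=\mathbb R^k$. Choose $k-1$ columns of $M$ that form a basis together with $\pi=M\mathbf1$, and merge the other labels. This gives a nonsingular attainable $k\times k$ matrix. Lemmas A.2 and 3.1 then contradict $\sup\mathbb E_r|\det M|\to0$. ∎

### A.4 A Crude Bound on Posterior Marginals

From now on $t_*>1$ and $n\in\mathcal N$. In $\mathcal M(t,s,u,h)$, let $\mu_v$ be the posterior law of $\sigma_v$, and define
$$x_v=\big(\langle g(\sigma_v)\rangle\big)_{g\in\mathcal F},\qquad \omega(\mathcal O)=\frac1n\sum_v\|x_v\|^2,\qquad \nu_{\mathcal O}=\frac1n\sum_v\delta_{\mu_v}.$$
For a nonnegative matrix $M$ with column sums $c_b$, put $\nu_M=\sum_bc_b\,\delta_{M_{\cdot b}/c_b}$. Let $d$ be the bounded-Lipschitz distance between finite measures on the simplex. Let $\mathcal E$ be the closure of the set of $\nu_M$ with $M$ attainable at $t_\circ$.

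Measures in $\mathcal E$ are supported on distributions that give mean zero to all of $\mathcal H$. Thus $d(\nu_{\mathcal O},\mathcal E)\le\eta\le1$ implies $N\le2n$ and $\omega\le C\eta$.

**Lemma A.4.** *For every $\eta>0$ there is $\varepsilon>0$ such that, for large $n$, all $t\in[1,t_\circ]$ and all $|s|,u,h\le\varepsilon$,*
$$\mathbb P\big(d(\nu_{\mathcal O},\mathcal E)>\eta\big)\le e^{-\varepsilon n}.$$

*Proof:* Partition the simplex into $L$ cells of diameter at most $\eta'$, and label $v$ by the cell containing $\mu_v$. Let $D(M)$ be the $\ell_1$ distance from $M$ to the attainable $k\times L$ matrices.

For some $\varepsilon>0$ we have $\mathbb P(D(M(\hat\sigma))>\eta')\le e^{-3\varepsilon n}$ throughout the stated range. Otherwise, letting $\varepsilon\to0$, Lemma A.1 and (P) would give an attainable matrix with $D\ge\eta'$.

The function $D$ is convex by Lemma A.3, so
$$D(\langle M(\hat\sigma)\rangle)\le\eta'+\langle D\,\mathbf 1_{D>\eta'}\rangle.$$
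By Cauchy–Schwarz and Markov's inequality, this exceeds $2\eta'$ with probability at most $e^{-\varepsilon n}$.

Column $b$ of $\langle M(\hat\sigma)\rangle$ is $n^{-1}\sum\mu_v$, summed over cell $b$. The map $M\mapsto\nu_M$ is Lipschitz, uniformly in $L$. Hence $d(\nu_{\mathcal O},\mathcal E)\le C\eta'$ outside the exceptional event. Take $\eta'=\eta/C$. ∎

## Appendix B Reduction to a Tree

### B.1 Pins and Divergences

**Lemma B.1 (Pinning).** *Condition on $N\ge1$, and consider $B$ extra pins at independent uniform vertices.*

1. *Suppose one kind of pin has rate uniform on $[0,\varepsilon]$. Let $Y$ take at most $K$ values and be a function of the labels, the graph and auxiliary independent randomness. Condition on $\mathcal O$, the auxiliary randomness and the extra locations. Then extra pins of that kind carry information at most $B\log K/(\varepsilon N)$ about $Y$.*
2. *Suppose $h$ is exponential with mean $1/(\gamma n)$. Then extra label pins multiply $\mathbb E[\omega\mid N]$ by at most $(1+\gamma n/N)^B$.*

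*Proof:* Given their number $J$, the pins have independent uniform locations. In part 1, $\mathbb P(J=j)\le1/(\varepsilon N)$. If $h_j$ is the conditional entropy of $Y$ with $j$ pins, the information is $\sum_j\mathbb P(J=j)(h_j-h_{j+B})$, and $\sum_j(h_j-h_{j+B})\le B\log K$. In part 2, $J$ is geometric with ratio $N/(N+\gamma n)$. Shifting $J$ by $B$ multiplies each probability by at most the stated factor. ∎

Put $\ell(y,y')=y\log(y/y')-y+y'$. Then
$$\tfrac12\min(y,y')\log^2(y/y')\le\ell(y,y')\le(y-y')^2/y'.\tag{4}$$

**Lemma B.2 (Derivative of a divergence).** *Let $\sigma$ have a fixed prior on a finite set. Under $P_r$ and $P'_r$, observe finitely many conditionally independent Poisson counts, with positive rates $b(r)\lambda_e(r,\sigma)$ and $b(r)\lambda'_e(\sigma)$ that are smooth in $r$. Let $A_e=\langle\lambda_e\rangle$ and $A'_e=\langle\lambda'_e\rangle'$ be the respective posterior means. Then*
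$$\frac d{dr}\mathrm{KL}(P_r\|P'_r)=\sum_e\mathbb E_{P_r}\Big[b\,\langle\partial_r\lambda_e\rangle\log\frac{A_e}{A'_e}+\dot b\;\ell(A_e,A'_e)\Big].$$

*Proof:* Increasing count $e$ by one changes $\log(P_r/P'_r)$ by $\log(A_e/A'_e)$. By Fact E.2, differentiating the measure in $\mathbb E_{P_r}\log(P_r/P'_r)$ gives
$$\sum_e\mathbb E\big[(\dot bA_e+b\langle\partial_r\lambda_e\rangle)\log(A_e/A'_e)\big].$$
For the integrand, $\mathbb E\,\partial_r\log P_r=0$ and $\mathbb E\,\partial_r\log P'_r=\dot b\sum_e\mathbb E[A_e-A'_e]$. Combining the terms proves the formula. ∎

### B.2 The Cavity Comparison

Fix a depth $R\ge1$. In the *broadcast tree*, the root $o$ has a label drawn from $\pi$. A vertex with label $a$ at depth less than $R$ has $\mathrm{Poi}(tQ_s(a,b)\pi_b)$ children with label $b$, independently for each $b$. Let $U$ be the vertex set and $\partial U$ the vertices at depth $R$. All exponential moments of $|U|$ are finite.

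We compare three laws for the labels on $U$ together with the observation.

* **Rooted law.** Add a vertex $o$ to $\mathcal M(t,s,u,h)$, and let $U$ be its ball of radius $R$. By the Mecke formula, $\mathbb E\|x_o\|^2=\mathbb E\,\omega(\mathcal O)$.
* **Spliced law.** Take a broadcast tree with pins at rates $u,h$, and an independent copy $(\sigma',\mathcal O')$ of $\mathcal M(t,s,u,h)$. Join $v\in\partial U$ to each outside vertex $w$ at rate $tQ_s(\sigma_v,\sigma'_w)/n$.
* **Decoupled law.** Modify the spliced law by removing label pins from the tree and using boundary rates $t(Q_s\mu_w)(\sigma_v)/n$. Here $\mu_w$ is computed from $\mathcal O'$.

In the spliced law, the boundary edges can be generated by thinning candidates of rate $tq_+/n$. Given the labeled tree and $N$, they are therefore a randomized function of $B$ extra label pins on the outside graph, where
$$B\sim\mathrm{Poi}(tq_+|\partial U|N/n).\tag{5}$$

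**Lemma B.3.**

1. *The rooted and spliced laws satisfy $H^2\le C_R/n$.*
2. *Let $u$ be uniform on $[0,\varepsilon]$, and let $h$ be independent and exponential with mean $1/(\gamma n)$, where $\gamma\le1$. Put $m=\mathbb E\,\omega$, averaging also over $u,h$. On average over $u,h$, the spliced and decoupled laws satisfy*
$$H^2\le C_R\Big(\gamma m+\frac1{\varepsilon n}+\frac1{\gamma n}\Big).$$

*Proof:* For part 1, restrict the rooted law to the event that the ball induces a tree. Let $\pi'$ be the outside label counts divided by $n$. By the Mecke formula, the density relative to the spliced law, with outside labels included, is
$$D=\exp\Big(-\frac tn\sum_{\{v,v'\}\subseteq U}Q_s(\sigma_v,\sigma_{v'})-t\sum_{v\in U\setminus\partial U}\big(Q_s(\pi'-\pi)\big)(\sigma_v)\Big).$$
Under the spliced law, $\pi'$ has mean $\pi$ and is independent of the tree. Jensen's inequality gives $\mathbb E\sqrt D\ge\exp(-C\,\mathbb E|U|^2/n)$. Now use $H^2\le2-2\mathbb E\sqrt D$.

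For part 2, removing label pins from the tree costs at most $2h\mathbb E|U|$ in $H^2$. This averages to $C_R/(\gamma n)$.

Next condition on the labeled tree and on $\mathcal O'$, and let $\Pi$ denote the boundary edges. Apply Lemma B.2 with $b(r)=r$, and then (4). The variance of a posterior mean increases with the information observed. Hence the divergence between the two boundary laws is at most
$$\frac{C|U|}n\sum_w\sum_a\operatorname{Var}\big(\mathbb E[Q_s(a,\sigma'_w)\mid\mathcal O',\Pi]\ \big|\ \mathcal O'\big).\tag{6}$$
This bound can only increase if we replace $\Pi$ by the $B$ pins of (5). We split $Q_s$ as in (3).

For $\bar Q$, Pinsker's inequality bounds the variance by $C$ times the conditional information between the class of $w$ and the $B$ pinned labels. Apply part 1 of Lemma B.1 with one extra class pin, taking $Y$ to be these labels. The expected sum over $w$ is at most $CB/\varepsilon$. This contributes $C_R/(\varepsilon n)$.

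For $\Delta_s$, the rows lie in $\mathcal H$. The sum of variances divided by $n$ is thus at most $C$ times the expected increase in $\omega$ caused by the pins. By (5),
$$\mathbb E\big[(1+\gamma n/N)^B\mid N,U\big]=e^{tq_+\gamma|\partial U|}.$$
Part 2 of Lemma B.1 bounds this contribution by $C\,\mathbb E[|U|(e^{C\gamma|U|}-1)]\,m\le C_R\gamma m$. ∎

## Appendix C Contraction in the Hidden Directions

### C.1 Correlations Along Paths

Let $\operatorname{Cov}(v,w)$ be the $k\times k$ posterior covariance between the label indicators of $v$ and $w$. Matrix norms in this subsection are Frobenius norms.

**Lemma C.1.** *There is $C$, independent of $R\ge1$ and $\varepsilon\in(0,1]$, such that the following holds. In $\mathcal M(t_\circ,0,0,h)$ with $h$ uniform on $[0,\varepsilon]$,*
$$\limsup_n\frac1n\,\mathbb E\sum_{\operatorname{dist}(v,w)=R}\|\operatorname{Cov}(v,w)\|^2\le C.$$

*Proof:* **A path functional.** Let $\mu_0,\dots,\mu_r$ be independent draws from a law $\nu$ on the simplex, and let $D_i=\operatorname{diag}(\mu_i)$. Put
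$$V=QD_1Q\cdots D_{r-1}Q,\qquad W=D_0VD_r.$$
Write $|V|$ and $|W|$ for the sums of their entries. Let $\Gamma$ be the joint law $W/|W|$ minus the product of its marginals, and define
$$\psi_r(\nu)=t_\circ^r\,\mathbb E\big[|W|\,\|\Gamma\|^2\big].$$
Let $Y_r$ be $1/n$ times the expected sum of $\|\operatorname{Cov}(v_0,v_r)\|^2$ over directed self-avoiding paths $v_0,\dots,v_r$, counted with edge multiplicities. It suffices to bound $Y_R$.

Apply the Mecke formula to the edges of the path. Adding them tilts the posterior by $\prod_iQ(\sigma_{v_{i-1}},\sigma_{v_i})$. By Lemma B.1, the posterior of $r+1$ uniform vertices is within $o(1)$ of a product in expected total variation. With $\hat\nu=N^{-1}\sum_v\delta_{\mu_v}$, it follows that
$$Y_r=\mathbb E\psi_r(\hat\nu)+o(1).$$

Two distinct paths with the same ends have a union with at least as many edges as vertices. For fixed $r$, the expected number of such pairs is therefore $O(1)$. Pinsker's inequality and Lemma B.1 now give, for every fixed $r$,
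$$\mathbb E\psi_r(\hat\nu)\le\frac1n\mathbb E\sum_{v\ne w}\|\operatorname{Cov}(v,w)\|^2+o(1)\le\frac{2\log k}\varepsilon+o(1).\tag{7}$$
It remains to remove the dependence on $\varepsilon$.

**A doubling inequality.** W.h.p., $N\le2n$ and a constant fraction of vertices are isolated and unpinned. Their marginals are bounded below. So w.h.p. $\nu=\hat\nu$ satisfies
$$\nu\{\mu:\min_a\mu(a)\ge c\}\ge c,\tag{8}$$
with $c$ independent of $\varepsilon$. We claim that (8) implies
$$\psi_{2r}(\nu)\ge c_1\psi_r(\nu)^2,\tag{9}$$
with $c_1>0$ independent of $r$.

Let $\wedge^2V$ be the matrix of $2\times2$ minors of $V$. This operation is multiplicative. Each entry of $\Gamma$ is a signed sum of minors of $W/|W|$. Conversely, a product law has vanishing minors, and minors are Lipschitz functions of a joint law. Hence $\|\Gamma\|\asymp\|\wedge^2W\|/|W|^2$.

Any two entries of $V$ are within a factor $(q_+/q_-)^2$, so $|W|\asymp|V|$. Also $\|\wedge^2W\|\le\|\wedge^2V\|$, and the reverse holds up to a constant when $\mu_0,\mu_r$ are bounded below. By (8),
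$$\psi_r\asymp\operatorname{tr}\Sigma_r,\qquad \Sigma_r=t_\circ^r\,\mathbb E\big[(\wedge^2V)^\top(\wedge^2V)/|V|^3\big],$$
with constants independent of $r$.

The matrix for length $2r$ is $VDV'$, with independent factors, and $|VDV'|\le|V||V'|$. Moreover $V^\top$ has the same law as $V$. Write $\tilde D=\wedge^2D$, a nonnegative diagonal matrix. Then
$$\operatorname{tr}\Sigma_{2r}\ge\mathbb E\operatorname{tr}(\Sigma_r\tilde D\Sigma_r\tilde D)=\sum_{I,J}(\Sigma_r)_{IJ}^2\,\mathbb E[\tilde D_{II}\tilde D_{JJ}]\ge c^5\sum_I(\Sigma_r)_{II}^2\ge\frac{c^5}{k^2}(\operatorname{tr}\Sigma_r)^2.$$
This proves (9).

**Conclusion.** If (8) holds and $\psi_R\ge2/c_1$, then $\psi_{2^jR}\ge2^{2^j}/c_1$ for every $j$. Apply Markov's inequality to (7), let $n\to\infty$, and then let $j\to\infty$. This gives $\mathbb P(\psi_R(\hat\nu)\ge2/c_1)\to0$. Since $\psi_R\le C_R$, we obtain $\limsup Y_R\le2/c_1$. ∎

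### C.2 The Contraction Factor

Let $\nu$ be a measure of mass at most 2 on the simplex. Take a broadcast tree with parameters $t,s$ and class pins of rate $u$. At each $v\in\partial U$, observe a Poisson process of marks $\mu$ with intensity $t_\circ(\bar Q\mu)(\sigma_v)\,\nu(d\mu)$. Note that the boundary density is $t_\circ$, whatever the value of $t$. Define
$$\kappa(t,s,u,\nu)=\mathbb E\sum_{v\in\partial U}\sum_{g,g'\in\mathcal F}\langle g(\sigma_o)g'(\sigma_v)\rangle^2.\tag{10}$$

**Lemma C.2.** *There is $C_0$, independent of $R$, with the following property. For every $R$ there is $\eta>0$ such that*
$$\kappa(t,s,u,\nu)\le C_0(t/t_\circ)^R$$
*whenever $t\le t_\circ$, $|s|,u\le\eta$ and $d(\nu,\mathcal E)\le\eta$.*

*Proof:* **Attainable boundary data.** We first bound $\kappa(t_\circ,0,0,\nu_M)$ for attainable $M$. Let $X$ be the sum (10) evaluated under the rooted law in the setting of Lemma C.1. Separating covariances from products of means gives
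$$\limsup_nX\le C+C_R\limsup_n(\mathbb E\,\omega)^{1/2}.\tag{11}$$
By Lemma A.4, the last term tends to zero as $\varepsilon\to0$.

If two joint laws are within $o(1)$ in total variation, so are their posteriors on average. Since $|U|$ is bounded in $L^2$, passing to the spliced law changes $X$ by $o(1)$.

Generate the list of Lemma A.2 from the outside graph. Let $Y$ be the index of the member whose confusion matrix is closest to $M$. By (5) and Lemma B.1, the information between $Y$ and the labeled tree with its boundary edges, given $\mathcal O'$ and the list, is at most
$$C_R\cdot o(n)/(\varepsilon n)=o(1).$$
By the chain rule and Pinsker's inequality, revealing $Y$ also changes $X$ by $o(1)$.

After revealing $Y$, discard everything except the tree and the estimated labels at the outer ends of its boundary edges. By Jensen's inequality, this can only decrease the sum. The number of edges from $v$ to estimated label $b$ is asymptotically Poisson with mean
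$$t_\circ(QM)_{\sigma_vb}=t_\circ(\bar QM)_{\sigma_vb}.$$
The remaining law thus converges in total variation to one that determines the marks defining $\kappa(t_\circ,0,0,\nu_M)$. Letting $\varepsilon\to0$ in (11) gives $\kappa(t_\circ,0,0,\nu_M)\le C$.

**Continuity.** The quantity $\kappa(t_\circ,s,u,\nu)$ is a uniformly convergent series over trees, pins and numbers of marks. Each term is the integral of a continuous function against a power of $\nu$. So it is uniformly continuous on the compact set of parameters. For small $\eta$, it is at most $C_0:=C+1$ in the stated range.

**Thinning.** Obtain the tree at density $t$ by retaining each tree edge with probability $t/t_\circ$ and keeping the component of the root. A vertex at depth $R$ survives with probability $(t/t_\circ)^R$, independently of the labeled tree and its marks. For surviving vertices, the new posterior mean is a conditional expectation of the old one. Jensen's inequality gives $\kappa(t,s,u,\nu)\le(t/t_\circ)^R\kappa(t_\circ,s,u,\nu)$. ∎

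### C.3 Response of the Root

**Lemma C.3.** *There is $C_1$, independent of $R$, such that the following holds for $t\in[1,t_1]$. Fix $\mathcal O'$ with $N\le2n$, and put $\omega=\omega(\mathcal O')$. Under the decoupled law,*
$$\mathbb E\big[\|x_o\|^2\mid\mathcal O'\big]\le C_1\,\kappa(t,s,u,\nu_{\mathcal O'})\,\omega+C_R\,\omega^2.$$

*Proof:* Fix $g\in\mathcal F$, and write $g_o=g(\sigma_o)$. Put $y_w=\bar Q\mu_w\in\mathcal A$ and $z_w=\Delta_s\mu_w\in\mathcal H$. We have $\|z_w\|\le C\|x_w\|$.

Let $P_1$ be the decoupled law given $\mathcal O'$. Let $P_0$ be the same law with boundary rates $\lambda_e=ty_w(\sigma_v)/n$, where $e=(v,w)$.

Under $P_0$, the likelihood at each boundary vertex belongs to $\mathcal A$. This space is closed under $T$, products, exponentials and class pins. By recursion up the tree, the likelihood at the root belongs to $\mathcal A$. Hence $\langle g_o\rangle_0=0$.

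**Linearization.** Let $n_e$ be the boundary counts, and put $\xi_e=z_w(\sigma_v)/y_w(\sigma_v)$. Define
$$\Lambda=\frac{dP_1}{dP_0}=e^{-\sum_e\lambda_e\xi_e}\prod_e(1+\xi_e)^{n_e},\qquad I=\sum_e\xi_e(n_e-\lambda_e).$$
Given the labeled tree, $\mathbb E_0(\Lambda-1-I)^2=e^\beta-1-\beta$, where $\beta=\sum_e\lambda_e\xi_e^2\le C|U|\omega$. Therefore
$$\mathbb E_0(\Lambda-1-I)^2\le C_R\,\omega^2.\tag{12}$$

We also need a lower bound on $\Lambda$ that is independent of $R$. List the outer ends of the boundary edges as $w_1,\dots,w_B$, and put
$$\zeta_i=\max_a\Big|\log\Big(1+\frac{z_{w_i}(a)}{y_{w_i}(a)}\Big)\Big|\le\min\{C\|x_{w_i}\|,\ \log(q_+/q_-)\}.$$
For every assignment of tree labels, $\log\Lambda\ge-C|U|\sqrt\omega-\sum_i\zeta_i$. Call the observation *bad* if $C|U|\sqrt\omega>1$ or $\sum_i\zeta_i>1+\log(q_+/q_-)$.

The first event has probability at most $C\omega^2\mathbb E|U|^4$. On the second event, two of the $\zeta_i$ exceed $1/B$, so its indicator is at most $B^4\sum_{i\ne j}\zeta_i^2\zeta_j^2$. By the Mecke formula, this has $P_1$-expectation at most $C_R\omega^2$.

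Outside the bad event, $\langle\Lambda\rangle_0\ge e^{-2}q_-/q_+$. Using $\langle g_o\rangle_1=\langle g_o\Lambda\rangle_0/\langle\Lambda\rangle_0$ and (12), we get
$$\mathbb E_1\langle g_o\rangle_1^2\le C\,\mathbb E_0F^2+C_R\,\omega^2,\qquad F=\langle g_oI\rangle_0.\tag{13}$$

**The linear term.** Let $P_+$ be $P_0$ with the boundary rates multiplied by $1/p$, where $p=t/t_\circ$. Let $F^+$ be the average of $F$ over retaining each boundary edge with probability $p$. Write $\nabla_e$ for the change caused by adding edge $e$.

Given the labeled tree, $\mathbb E_+\nabla_eF^+=p\,\mathbb E_0\nabla_eF$. Fact E.2 then gives
$$\mathbb E_0F^2=\mathbb E_0[g_oIF]=\frac{t_\circ}n\,\mathbb E_+\sum_{e=(v,w)}\langle g_oz_w(\sigma_v)\rangle_+\,\nabla_eF^+.$$
The law $P_+$ is the one defining $\kappa=\kappa(t,s,u,\nu_{\mathcal O'})$, with $\mu_w$ as the mark of an edge to $w$. Since $z_w\in\mathcal H$,
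$$\frac{t_\circ}n\,\mathbb E_+\sum_{v,w}\langle g_oz_w(\sigma_v)\rangle_+^2\le C\kappa\omega.$$
Fact E.3, applied conditionally on the labeled tree, gives
$$\frac{t_\circ}n\,\mathbb E_+\sum_e(\nabla_eF^+)^2\le\frac{\mathbb E_0F^2}{q_-(1-p)}.$$
Cauchy–Schwarz now yields $\mathbb E_0F^2\le C\kappa\omega/(1-t_1/t_\circ)$. Substitute in (13) and sum over $g$. ∎

## Appendix D Proofs of the Main Bounds

### D.1 Proof of Theorem 4.2

Choose $R$ so that $2C_1C_0(t_1/t_\circ)^R\le1/4$. This is possible because $C_0$ and $C_1$ do not depend on $R$. Next choose small $\eta,\gamma\in(0,1]$, with $\eta$ admissible in Lemma C.2. Finally choose $\varepsilon\le\eta$ by Lemma A.4. Let $u,h,m$ be as in part 2 of Lemma B.3.

By Lemma B.3 and Fact E.4,
$$m\le2\,\mathbb E_{\rm decoupled}\|x_o\|^2+C_R\Big(\gamma m+\frac1{\varepsilon n}+\frac1{\gamma n}\Big).$$
Except with exponentially small probability, $h\le\varepsilon$ and $d(\nu_{\mathcal O'},\mathcal E)\le\eta$. On this event, $\omega\le C\eta$, and Lemmas C.2 and C.3 apply. Since $\mathbb E\,\omega(\mathcal O')=m$,
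$$m\le\big(\tfrac14+C_R\eta+C_R\gamma\big)m+O(1/n).$$
The constants $C_R$ do not depend on $\eta,\gamma,\varepsilon$. We may therefore take the coefficient of $m$ to be at most $3/4$. This gives $m=O(1/n)$, uniformly in $t$ and $s$.

It remains to remove the label pins. Let $\langle\cdot\rangle$ now be the posterior without them, and write $f_v=f(\sigma_v)$. By Cauchy–Schwarz,
$$\mathbb E\langle f_vf_w\rangle^2\le\|f\|_\infty^2\,\mathbb E\langle f_v\mid\sigma_w\rangle^2.$$
Given $N$, at least one label pin is present with probability $N/(N+\gamma n)$, and its location is uniform. Discarding the other label pins can only decrease $m$. Hence
$$nm\ge\|f\|_\infty^{-2}\,\mathbb E\Big[\frac1{N+\gamma n}\sum_{v\ne w}\langle f_vf_w\rangle^2\Big].$$
The left side is $O(1)$. On $\{N\le2n\}$ the denominator is at most $3n$, and $\mathbb E[N^2\mathbf1_{N>2n}]=o(1)$. This proves the theorem. ∎

### D.2 Proof of Theorem 4.3

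For $r\in[0,1]$, put
$$t(r)=t_1-r(t_1-1),\qquad s(r)=s'+r(s-s').$$
Let $K(r)$ be the divergence between the observations in $\mathcal M(t(r),s(r),u,0)$ and $\mathcal M(t(r),s',u,0)$, averaged over $u$ uniform on $[0,\varepsilon]$. Then $K(0)=0$.

The vertex set and the pins have the same law in both models, and they induce the same prior on $\sigma$. Condition on them and apply Lemma B.2. Let $L_{vw}$ be the logarithm of the ratio of the two posterior edge rates. By (4),
$$K'(r)\le\frac1n\,\mathbb E\sum_{v<w}\Big[t(r)(s-s')\langle f_vf_w\rangle L_{vw}-\frac{(t_1-1)q_-}2L_{vw}^2\Big].$$
Maximizing each summand over $L_{vw}$ and using Theorem 4.2 gives
$$K'(r)\le\frac{t_1^2(s-s')^2}{2(t_1-1)q_-}\cdot\frac1n\,\mathbb E\sum_{v<w}\langle f_vf_w\rangle^2\le C(s-s')^2.$$
Thus $K(1)\le C(s-s')^2$.

On $\{N\ge n\}$, discard the pins and keep $n$ vertices. Data processing gives
$$K(1)\ge\mathbb P(N\ge n)\,\mathrm{KL}(P_{n,s}\|P_{n,s'}).$$
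Since $\mathbb P(N\ge n)\to1/2$, the theorem follows. ∎

## Appendix E Standard Results

**Fact E.1 (Reverse hypercontractivity; Mossel, Oleszkiewicz and Sen, 2013; see also Liu et al., 2020).** On a product probability space, let $K$ resample each coordinate independently with probability $\delta\in(0,1)$. Every bounded $\phi\ge0$ satisfies $\mathbb E\log K\phi\ge\delta^{-1}\log\mathbb E\phi^\delta$.

**Fact E.2 (Mecke formula; Last and Penrose, 2017).** For a Poisson process $\Pi$ with intensity $\lambda$,
$$\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb EF(x,\Pi+\delta_x)\,\lambda(dx),$$
and likewise for tuples of distinct points. For independent Poisson counts $n_e$ and $F$ of polynomial growth,
$$\partial_{\lambda_e}\mathbb EF=\mathbb E\nabla_eF,\qquad\mathbb E[(n_e-\lambda_e)F]=\lambda_e\,\mathbb E\nabla_eF.$$

**Fact E.3 (Smoothing by thinning).** Let $F$ be square integrable under product Poisson rates $\lambda_e$, and let $p\in(0,1)$. Under rates $\lambda_e/p$, let $F^+$ be the average of $F$ over thinning with retention probability $p$. Then
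$$\sum_e(\lambda_e/p)\,\mathbb E(\nabla_eF^+)^2\le\mathbb EF^2/(1-p).$$

*Proof:* Expand $F$ in Charlier polynomials, with component $F_j$ of degree $j$. Passing to $F^+$ preserves the degree and multiplies the squared norm by $p^j$. The left side is therefore $\sum_jjp^j\,\mathbb EF_j^2$, and $jp^j\le1/(1-p)$. ∎

**Fact E.4 (Stability of posterior means).** For two joint laws $P,P'$ of a label and an observation,
$$\big|\,(\mathbb E_P\langle g\rangle_P^2)^{1/2}-(\mathbb E_{P'}\langle g\rangle_{P'}^2)^{1/2}\big|\le3\|g\|_\infty H(P,P').$$

*Proof:* The map $\Phi(r)=\sum_ag(a)r_a^2/\|r\|$, with $\Phi(0)=0$, is $3\|g\|_\infty$-Lipschitz. If $p(a,o)$ is the density of $P$, then $\mathbb E_P\langle g\rangle_P^2=\int\Phi(\sqrt{p(\cdot,o)})^2\,do$. Apply the triangle inequality in $L^2(do)$. ∎
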